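\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\textup{d}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{How Much Slack Can Be Removed from Doubly-Valid Bounds?\\ Sharp Sensitivity Analysis with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

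\begin{document}
\maketitle

\begin{abstract}
Doubly-valid estimators of the sharp bounds in the marginal sensitivity model turn error in a quantile regression into an outward bias. We ask how much of this slack can be estimated and removed. In a linear model with $p$ continuous covariates, the slack has order $p/n$, so root-$n$ estimation stops at $p\approx n^{1/2}$. We show that when the error density is merely bounded, the minimax rate for the sharp bounds is $n^{-1/2}+(p/n)^{5/4}$, up to logarithmic factors. The true threshold is therefore $p\approx n^{3/5}$, where the quantile is learned only at rate $n^{-1/5}$. The gain arises because roughness of the error density, which makes the slack hard to estimate, also makes the regression slope easier to estimate. H\"older smoothness of order $s\le1$ changes the exponent to $1+\max\{s,1/2\}/2$, so the first half of a derivative brings no improvement. The exponent $5/4$ is out of reach for low-degree polynomials in the residuals, and for all estimators when the covariates are stratum indicators.
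\end{abstract}

\section{Introduction}

An observational study often reports both an estimate that assumes no unmeasured confounding and bounds that allow for some. One would like the bounds to be estimable whenever the primary estimate is. For the \emph{marginal sensitivity model} (MSM) of \citet{tan2006}, \citet{dgk} come close to this ideal. Their doubly-valid/doubly-sharp (DVDS) estimators are root-$n$ consistent for the sharp bounds under a familiar product-of-rates condition and one extra requirement: a conditional quantile must be learned faster than $n^{-1/4}$. Double validity means that failing the extra requirement can only push the bounds outward. We call this outward bias the \emph{slack}.

This paper asks how much of the slack can be estimated and subtracted. We work in a setting where the primary analysis is easy, the linear model with $p$ covariates and independent errors. Least squares estimates the average treatment effect (ATE) at rate $n^{-1/2}$ even when $p$ is proportional to $n$. The quantile is learned at rate $r=\sqrt{p/n}$, and the slack has order $r^2$. Following \citet{dgk}, we require the outcome density to be bounded but not smooth.

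At first sight, no correction should be possible. The slack depends on the shape of the error density in a window of width $r$ around a quantile, and residuals are blurred at that same scale. This reasoning turns out to be wrong. We prove the following.

\begin{enumerate}
\item \textbf{The minimax exponent is $5/4$}:\quad
For continuous covariates and an arbitrary propensity score with overlap, the sharp bounds can be estimated at rate $n^{-1/2}+(p/n)^{5/4}\sqrt{\log n}$. Up to logarithms, this is optimal even with Gaussian covariates and a known propensity score. Below $p\approx n^{3/5}$, our estimator is equivalent to an oracle that sees the regression errors. Above it, sharp sensitivity analysis is strictly harder than the primary analysis.

\item \textbf{Half a derivative is free}:\quad
If the error density is H\"older of order $s\in[0,1]$, the minimax exponent is $1+\max\{s,1/2\}/2$. A density rough enough to defeat a simple bias correction carries extra information about the regression slope, and using that information reduces the blur.

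\item \textbf{The threshold $n^{1/2}$ survives in two forms}:\quad
For bounded densities, no polynomial of degree at most $n$ in the residuals can improve the exponent $1$. When the covariates are stratum indicators, no estimator can.
\end{enumerate}

We know of no earlier minimax theory for MSM bounds with many non-sparse covariates. \citet{dornguo} use a parametric quantile model, and \citet{tan2024} treats high dimensions under sparsity. Validity under misspecification has been extended to other models and estimands \citep{jin2022,ji2023,baitairian2026,park2026}; these works accept the slack as the price of robustness. Work on the optimality and improvement of first-order estimators \citep{balakrishnan2023,bonvini2024,gu2026,liu2026} concerns smooth functionals, such as the ATE under unconfoundedness.

The closest technical work is on regression residuals. \citet{portnoy1986} and \citet{mammen1996} showed, under smoothness conditions, that their empirical distribution has a bias of order $p/n$. \citet{cattaneo2019} remove a similar bias from smooth two-step estimators when $p$ is of order $\sqrt n$. We take from \citet{elkaroui2018} the view of out-of-sample residuals as errors plus Gaussian noise. Fitting the slope and the error density together is also an old idea \citep{bickel1982}, and \citet{baraud2017} give joint Hellinger bounds for such fits. What we add is the passage from such a bound to an estimate of the slack, and a matching lower bound.

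Section~\ref{sec:model} sets out the model, and Section~\ref{sec:slack} describes the slack. Section~\ref{sec:est} defines the estimators and Section~\ref{sec:upper} gives their guarantees. Section~\ref{sec:lower} contains the lower bounds. Proofs are in the appendix.

\section{Model and problem statement}\label{sec:model}

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in\R^p$, a binary treatment $Z$, and an outcome $Y=Y(Z)$. The MSM with parameter $\Lambda>1$ posits a variable $U$ such that treatment is unconfounded given $(X,U)$, and such that the odds of treatment given $(X,U)$ are within a factor $\Lambda$ of the odds given $X$. Our target $\psi$ is the largest ATE compatible with this assumption and the observed law. The smallest is handled by changing the sign of $Y$.

Fix $\Lambda>1$, $M\ge5$ and $s\in[0,1]$. Let $\cP_s$ be the set of observed laws satisfying two conditions.

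\begin{condition}[Outcome]\label{c:outcome}
$Y=\alpha+\theta Z+\beta^\top X+\eps$, where $\eps$ is independent of $(X,Z)$, $\E[\eps]=0$ and $\E[\eps^4]\le M$. The density $f$ of $\eps$ satisfies $f\le M$ and $|f(y)-f(y')|\le M|y-y'|^s$.
\end{condition}

\begin{condition}[Design]\label{c:design}
The propensity score $e(x)=P(Z=1\mid X=x)$ lies in $[1/M,1-1/M]$, and $X$ has an invertible covariance matrix. Whenever $\Var(u^\top X)=1$, the variable $u^\top X$ has fourth central moment at most $M$ and a density that is at least $1/M$ on some interval of length $1/M$.
\end{condition}

The main case is $s=0$, where the H\"older condition adds nothing to boundedness. The coefficients are unrestricted, and the propensity score need not be estimable. For $M$ large enough, every log-concave law of $X$ is allowed, including Gaussian laws and uniform laws on convex bodies.

\bigskip\noindent\textbf{Notations}. Put $r=\sqrt{p/n}$, $\tau=\Lambda/(\Lambda+1)$, $\kappa=\Lambda-\Lambda^{-1}$, $\sigma^2=\Var(\eps)$ and $W=(1,Z,X^\top)^\top$. The check loss is $\ell_t(y)=y(t-\mathbb I\{y<0\})$. The letter $G$ denotes an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Constants $c,C$ and those hidden in $\lesssim$ depend only on $(\Lambda,M,s)$. Statements with $O_P$ and $o_P$ hold along every sequence of dimensions and laws allowed by the result in question. For simplicity, $n$ is a multiple of three.

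\section{The sharp bound and its slack}\label{sec:slack}

In this model, the sharp bound depends on the error law through two minimal check losses. Define
\[
R_t(q)=\E[\ell_t(\eps-q)],\qquad L_t=\min_q R_t(q).
\]
The function $R_t$ is convex and $1$-Lipschitz, and $R_t''=f$.

\begin{proposition}\label{p:id}
With $\pi=P(Z=1)$, every law in $\cP_s$ satisfies $\psi=\theta+\kappa\{(1-\pi)L_\tau+\pi L_{1-\tau}\}$.
\end{proposition}

DVDS estimators replace each minimal loss by the out-of-sample loss of a fitted quantile, which can only be larger. For example, let $X\sim N(0,I)$, $\eps\sim N(0,1)$, and let $e\equiv1/2$ be known. If the fitted quantiles are linear with slope $\hat\beta$, the conditional mean of the DVDS score is at least $\theta+\kappa L_\tau\sqrt{1+\|\hat\beta-\beta\|^2}$. For least squares, this exceeds $\psi$ by order $p/n$.

To describe the slack in general, suppose that prediction error adds $vG$ to $\eps$. Put
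\[
K_v(y)=\E[\ell_t(y+vG)]-\ell_t(y)=\E[(vG-|y|)_+].
\]
This is a bump of height and width of order $v$, and it does not depend on $t$. The blur raises $R_t(q)$ by
\begin{equation}\label{eq:B}
B_v(q)=\E[R_t(q+vG)]-R_t(q)=\E[K_v(\eps-q)].
\end{equation}

We will estimate \eqref{eq:B} by substituting residuals for $\eps$. The $L^2$ norm of $K_v$ has order $v^{3/2}$. So if $v\approx r$ and the law of the substituted residuals is within Hellinger distance $r$ of the law of $\eps$, the error has order $r^{5/2}=(p/n)^{5/4}$. Least-squares residuals need not be that accurate when $f$ is rough. We therefore construct a second set of residuals.

\section{The slack-corrected estimators}\label{sec:est}

Let $h=n^{-2/7}$, and let $\cQ$ be the multiples of $h$ in $[-\log n,\log n]$. Consider the points $\pm\{(1+n^{-1/2})^j-1\}$, $j\ge0$, that lie in $[-n,n]$. Let $\cG$ be the finite set of densities of $\eps'+hG$, where $\eps'$ is supported on these points with probabilities that are multiples of $n^{-4}$. Algorithm~\ref{alg} defines a \emph{plain} estimator and a \emph{refitted} estimator.

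\begin{algorithm}[ht]
\caption{Slack-corrected estimators}\label{alg}
\begin{enumerate}[itemsep=0ex,leftmargin=*]
\item Split the data into equal folds $I_1,I_2,I_3$.
\item On $I_1$, regress $Y$ on $W$. Let $\hat b$ be the coefficients, $\hat\sigma^2$ the usual unbiased variance estimate, and $S=\sum_{I_1}W_iW_i^\top$. Let $\bar X,\hat\Sigma$ be the empirical mean and covariance of $X$ on $I_1$. For $i\notin I_1$, set
\[
\hat\eps_i=Y_i-\hat b^\top W_i,\qquad \hat v_i^2=\hat\sigma^2\,W_i^\top S^{-1}W_i .
\]
\item For the plain estimator, set $\hat\gamma=0$. For the refitted estimator, draw independent standard normals $G_i$, and let $(\hat\gamma,\hat g)$ maximize
\[
\sum_{i\in I_2}\log g\big(\hat\eps_i+\gamma^\top(X_i-\bar X)+hG_i\big)
\]
over $g\in\cG$ and $\gamma\in\{\hat\Sigma^{-1/2}j/n: j\in\mathbb Z^p,\ \|j\|_\infty\le n^2\}$.
\item For $i\in I_3$, set $\tilde\eps_i=\hat\eps_i+\hat\gamma^\top(X_i-\bar X)$ and record $(\hat\eps_i,\tilde\eps_i,\hat v_i)$. Rotate the folds so that every observation is recorded once.
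\item Let $\hat\theta$ be the full-sample least-squares coefficient of $Z$, and $\hat\pi$ the fraction treated. Return
\[
\hat\psi=\hat\theta+\kappa\{(1-\hat\pi)\hat L_\tau+\hat\pi\hat L_{1-\tau}\},\qquad
\hat L_t=\min_{q\in\cQ}\frac1n\sum_{i=1}^n\big\{\ell_t(\hat\eps_i-q)-K_{\hat v_i}(\tilde\eps_i-q)\big\}.
\]
\end{enumerate}
\end{algorithm}

The two sets of residuals have different jobs. The prediction error in $\hat\eps$ has a nearly known distribution, so its slack has the form \eqref{eq:B}. The prediction error in $\tilde\eps$ has an unknown distribution, but it is small on the scale at which $f$ varies.

To state this last property, let $f_h$ be the density of $\eps+hG$ and define
\[
d(x)^2=\int\big(\sqrt{f_h(y-x)}-\sqrt{f_h(y)}\big)^2\d y .
\]
For a new observation, write $\tilde\eps=\eps+\delta(W)$. Let $\E_W$ average over that observation with the fits held fixed.

\begin{proposition}\label{p:refit}
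There is $c>0$ such that, for $p\le cn$ and laws in $\cP_0$, the refitted residuals satisfy
\[
\E_W[d(\delta(W))^2]=O_P(r^2\log n+n^{-3/7}).
\]
\end{proposition}

The right side does not depend on the roughness of $f$. If $d$ grows quickly, the refit must be correspondingly more accurate than least squares.

\section{Theory for estimation of bounds}\label{sec:upper}

Our benchmark is the oracle $\psi^*$ obtained by replacing $\hat L_t$ with $L_t^*=\min_{q\in\R}n^{-1}\sum_i\ell_t(\eps_i-q)$. It uses the true errors and has no slack.

\begin{theorem}[Removing the slack]\label{t:upper}
There is $c>0$ such that, for $1\le p\le cn$ and laws in $\cP_s$, we have $\psi^*-\psi=O_P(n^{-1/2})$, and:
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item the plain estimator satisfies $\hat\psi-\psi^*=O_P\big((p/n)^{1+s/2}\big)+o_P(n^{-1/2})$;
\item the refitted estimator satisfies $\hat\psi-\psi^*=O_P\big((p/n)^{5/4}\sqrt{\log n}\big)+o_P(n^{-1/2})$.
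\end{enumerate}
\end{theorem}

Neither estimator uses $s$, $M$, or a propensity model. The plain estimator runs in polynomial time. The refitted estimator searches a set whose size is exponential in $p$.

\section{Limits on estimation of bounds}\label{sec:lower}

\subsection{The minimax rate}

The next theorem shows that the better of the two estimators is optimal up to logarithms.

\begin{theorem}[Minimax lower bound]\label{t:lower}
There is $c>0$ such that, for all large $n$, all $1\le p\le cn$, and every estimator $T$,
\[
\sup_{P\in\cP_s}P\left(|T-\psi|\ge c\Big\{n^{-1/2}+\frac{(p/n)^{1+\max\{s,1/2\}/2}}{(\log n)^{3/2}}\Big\}\right)\ge\frac13 .
\]
This holds even if it is known that $X\sim N(0,I)$, $e\equiv1/2$, and $\phi/2\le f\le3\phi/2$.
\end{theorem}

Taking $s=0$ in Theorems~\ref{t:upper} and~\ref{t:lower} locates the threshold.

\begin{corollary}
If $p=o(n^{3/5}(\log n)^{-2/5})$, the refitted estimator satisfies $\hat\psi=\psi^*+o_P(n^{-1/2})$ over $\cP_0$. If $n^{3/5}(\log n)^{6/5}\ll p\le cn$, no estimator of $\psi$ is uniformly root-$n$ consistent over $\cP_0$.
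\end{corollary}

When $p$ is proportional to $n$, the contrast with the primary analysis is large. The coefficient $\theta$ is still estimable at rate $n^{-1/2}$, while $\psi$ is not estimable at any polynomial rate.

The proof places a ripple in the normal density near its $\tau$-quantile. The ripple has width $r$, amplitude $a$, and wavelength slightly below $r$, so it moves $\psi$ by about $ar^2$. Projecting out $p$ random directions hides the ripple as long as its total information content, about $na^2r$, is smaller than $p$. This permits $a\approx\sqrt r$.

\subsection{Two obstacles at $p\approx n^{1/2}$}

A larger ripple is detectable, but low-degree polynomials in the residuals do not detect it.

\begin{theorem}[Low-degree barrier]\label{t:degree}
There is $c>0$ with the following property. For large $n$ and $\sqrt n\le p\le cn$, there are $P_0,P_1\in\cP_s$, differing only in the error density, such that
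\[
\psi(P_1)-\psi(P_0)\ge c\,(p/n)^{1+s/2}(\log n)^{-3/2}
\quad\text{and}\quad
|\E_1[T]-\E_0[T]|\le Cn^{-1/2}\Var_0(T)^{1/2}.
\]
The second inequality holds for every square-integrable statistic $T$ that is a polynomial of degree at most $n$ in the full-sample least-squares residuals. Its coefficients may depend arbitrarily on the covariates and treatments.
\end{theorem}

Bounds of this kind are commonly read as evidence of computational hardness \citep{kunisky2022}, though they do not prove it. On that reading, the $n^{-1/4}$ quantile condition of \citet{dgk} is a computational threshold in $\cP_0$, and $n^{-1/5}$ is the statistical one. \citet{bruna2021} study a related hard problem, in which fine structure is hidden along an unknown direction.

The second obstacle shows that Condition~\ref{c:design} cannot simply be dropped.

\begin{theorem}[Stratified designs]\label{t:strata}
Let $X$ indicate one of $p$ equally likely strata, with $\sqrt n\le p\le n/(10\log n)$, and let $e\equiv1/2$. For large $n$ and every estimator $T$, some law satisfying Condition~\ref{c:outcome} has
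\[
P\big(|T-\psi|\ge c\,(p/n)^{1+s/2}(\log n)^{-3/2}\big)\ge1/3 .
\]
\end{theorem}

With strata, the data can reveal a periodic ripple without revealing its phase, because the stratum effects absorb any small shift. Continuous covariates rule this out.

\section{Discussion}

Under a bounded density, the slack in a doubly-valid bound can be reduced from $p/n$ to about $(p/n)^{5/4}$, and no further. The correction relies on the linear model, but it need not cost validity of the point estimate. Suppose $t_n\to0$ slowly enough that both $\hat\psi$ and a DVDS estimate $\hat\psi_{\rm DVDS}$ have error $o_P(t_n)$ in the model. Then $\max\{\hat\psi,\hat\psi_{\rm DVDS}-t_n\}$ equals $\hat\psi$ with probability tending to one in the model. Outside the model, it is asymptotically an upper bound whenever $\hat\psi_{\rm DVDS}$ is.

Three questions remain open. Our upper and lower bounds differ by logarithmic factors. Theorem~\ref{t:degree} does not exclude every polynomial-time algorithm. Finally, the lower bounds carry over to any larger model, but we do not know whether the exponent $5/4$ is attainable when the error law varies with $X$.

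\appendix
\section{Proofs}

\subsection{Preparation}

We repeatedly use one fact. If a function has an $M$-Lipschitz derivative, then averaging it over a shift $vG$ changes it by at most $Mv^2/2$.

\begin{lemma}\label{l:kernel}
We have $0\le K_v\le v$, $\int K_v=v^2/2$ and $\int K_v^2\le v^3$. Moreover, $|B_v''|\le M$ and $|B_v-B_{v'}|\le M|v^2-v'^2|/2$.
\end{lemma}

\begin{proof}
The first three claims follow from $K_v(y)=\E[(vG-|y|)_+]$. The function $B_v''$ is a difference of two densities bounded by $M$. For the last claim, let $v>v'$ and apply the fact above to $\E[R_t(\cdot+v'G)]$, with a shift of variance $v^2-v'^2$.
\end{proof}

Least squares is equivariant, so in analyzing it we express $W$ in coordinates where $\E[WW^\top]=I$. Put
\[
A_i=S^{-1}W_i,\qquad \Delta=\sum_{i\in I_1}A_i\eps_i,\qquad D=W^\top\Delta .
\]
A new observation has $\hat\eps=\eps-D$. Let $\Delta_\theta$ and $\Delta_\beta$ be the errors in the coefficients of $Z$ and $X$ fitted on $I_1$.

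\begin{lemma}\label{l:ols}
Let $p\le cn$ with $c$ small. With probability tending to one, $\sum_iA_iA_i^\top=S^{-1}\preceq(6/n)I$. In addition:
\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item $\sum_i\|A_i\|^k=O_P(r^kn^{1-k/2})$ for $k=3,4$;
\item $\hat\sigma^2-\sigma^2$, $\E_W[D]$, $\Delta_\theta$ and $\hat\theta-\theta$ are $O_P(n^{-1/2})$;
\item $\E_W[D^2]=O_P(r^2)$ and $\E_W[\hat v^4]=O_P(r^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a linear form $F=b_0+b_1Z+u^\top X$. Since $\E[F^2]\ge b_1^2\,\E[\Var(Z\mid X)]$, overlap gives $|b_1|\lesssim\|F\|_2$. Hence $\|b_0+u^\top X\|_2\lesssim\|F\|_2$, and Condition~\ref{c:design} gives
\begin{equation}\label{eq:l4}
\|F\|_4\lesssim\|F\|_2 .
\end{equation}
\citet{oliveira2016} shows that, under \eqref{eq:l4}, the empirical second-moment matrix of $N$ observations in dimension at most $cN$ dominates half its expectation with probability at least $1-2e^{-cN}$. This gives the first claim.

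By \eqref{eq:l4}, $\E\|W\|^4\lesssim p^2$. Together with $\|A_i\|\le6\|W_i\|/n$, this proves (a). Given the design, the residual sum of squares has variance $O(n)$, and $\Delta$ has mean zero and covariance $\sigma^2S^{-1}$. Both $\E_W[D]$ and $\Delta_\theta$ are linear functionals of $\Delta$ with bounded norm. This proves (b), the full-sample coefficient being treated in the same way. Finally, $\E_W[D^2]=\|\Delta\|^2$ and $\hat v^2\le6\hat\sigma^2\|W\|^2/n$, which proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{p:id}}

\citet[Propositions 3 and 4]{dgk} show that the sharp upper bound on $\E[Y(1)]$ is $\E[ZY+(1-Z)\rho(X)]$, where
\[
\rho(x)=\min_q\E\big[\Lambda^{-1}Y+(1-\Lambda^{-1})\{q+(Y-q)_+/(1-\tau)\}\mid X=x,Z=1\big].
\]
The integrand equals $Y+\kappa\ell_\tau(Y-q)$, so this bound is $\alpha+\theta+\beta^\top\E[X]+\kappa(1-\pi)L_\tau$. Symmetrically, the sharp lower bound on $\E[Y(0)]$ is $\alpha+\beta^\top\E[X]-\kappa\pi L_{1-\tau}$. Their difference is sharp for the ATE \citep[Theorem 2]{dornguo}. \qed

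\subsection{Proof of Proposition~\ref{p:refit}}

Condition on $I_1$ and on the event $S^{-1}\preceq(6/n)I$. The least-squares fit passes through the means of $I_1$. Therefore $\hat\eps+\gamma^\top(X-\bar X)=\eps+\delta_\gamma(W)$, where
\[
\delta_\gamma(W)=(\gamma-\Delta_\beta)^\top(X-\bar X)-m(Z),\qquad m(Z)=\bar\eps+\Delta_\theta(Z-\bar Z),
\]
and bars denote means over $I_1$. Lemma~\ref{l:ols} gives $\max_z|m(z)|=O_P(n^{-1/2})$.

\medskip\noindent\textbf{Step 1: a good candidate}.
The empirical variance of $\Delta_\beta^\top X$ on $I_1$ is at most $2\Delta_\theta^2$ plus twice the mean of $\eps_i^2$ on $I_1$. So $\|\hat\Sigma^{1/2}\Delta_\beta\|\le n$ with probability tending to one. Some grid point $\gamma^*$ then has $\|\hat\Sigma^{1/2}(\gamma^*-\Delta_\beta)\|^2\le p/n^2$. On our event, the population second moment of any linear form in $W$ is at most twice its empirical second moment. Hence $\E_W[\delta_{\gamma^*}^2]=O_P(1/n)$.

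Round $\eps$ toward zero to the nearest support point used in $\cG$. The error is at most $n^{-1/2}(1+|\eps|)$ when $|\eps|\le n$, and at most $|\eps|$ otherwise. There are $O(\sqrt n\log n)$ support points. Round their probabilities down to multiples of $n^{-4}$, moving the remaining mass to zero. This couples $\eps$ to a variable $\eps'$ with $\E[(\eps-\eps')^2]\lesssim1/n$, such that the density $g^*$ of $\eps'+hG$ lies in $\cG$. By joint convexity of the Kullback--Leibler divergence,
\begin{equation}\label{eq:kl}
\E_W\big[\mathrm{KL}\big(f_h\,\|\,g^*(\cdot+\delta_{\gamma^*}(W))\big)\big]
\le\frac{\E[(\eps-\eps')^2]+\E_W[\delta_{\gamma^*}^2]}{h^2}=O_P\Big(\frac1{nh^2}\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: a Hellinger bound}.
We use the argument of \citet{barron1991}. With $\zeta_i=\eps_i+hG_i$, the refit maximizes
\[
J(\gamma,g)=\sum_{i\in I_2}\log\frac{g(\zeta_i+\delta_\gamma(W_i))}{f_h(\zeta_i)} .
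\]
Let $H^2(\gamma,g)=\E_W\int(\sqrt{g(y+\delta_\gamma(W))}-\sqrt{f_h(y)})^2\d y$. Then $\E[e^{J/2}]=(1-H^2/2)^{n/3}\le e^{-nH^2/6}$. The number $N$ of candidates satisfies $\log N\lesssim p\log n+\sqrt n\log^2n$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every candidate satisfies
\[
J\le-nH^2/3+2\log(nN).
\]
For $J^*=J(\gamma^*,g^*)$ we have $\E[e^{J^*}]=1$, so $\E[(J^*)_+]\le1$. With \eqref{eq:kl}, this gives $J^*=O_P(h^{-2})$. Since $J(\hat\gamma,\hat g)\ge J^*$,
\[
H^2(\hat\gamma,\hat g)=O_P(\eta^2),\qquad \eta^2:=r^2\log n+n^{-3/7}.
\]

\medskip\noindent\textbf{Step 3: removing the fitted density}.
The function $d$ is even and subadditive. Bounding squared Hellinger distance by Kullback--Leibler divergence gives $d(x)\le|x|/h$, so $\max_zd(m(z))=O_P(\eta)$.

Let $W'$ be an independent copy of $W$. The triangle inequality through $\hat g$ gives $\E[d(\delta(W)-\delta(W'))^2]\le4H^2(\hat\gamma,\hat g)$, with the fits held fixed. Writing $u=\hat\gamma-\Delta_\beta$, we conclude that
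\[
\E[d(u^\top(X-X'))^2]=O_P(\eta^2).
\]
If $u=0$, the proposition is already proved. Otherwise let $\sigma_u^2=\Var(u^\top X)$ and $x_0=\sigma_u/(2M)$. By Condition~\ref{c:design}, the density of $u^\top(X-X')$ is at least $1/(2M^3\sigma_u)$ on $[-x_0,x_0]$. The average of $d^2$ over this interval is therefore $O_P(\eta^2)$.

For $x\in[0,x_0]$, average the inequality $d(x)\le d(y)+d(x-y)$ over $y\in[0,x_0]$. This gives $\sup_{|x|\le x_0}d(x)=O_P(\eta)$. By subadditivity,
\[
d(x)\le O_P(\eta)\,(1+|x|/\sigma_u)\quad\text{for all }x .
\]
Finally, with $\Sigma$ the covariance of $X$,
\[
\E_W[\{u^\top(X-\bar X)\}^2]\le\sigma_u^2\big(1+\|\Sigma^{-1/2}(\bar X-\E[X])\|^2\big)=\sigma_u^2\,O_P(1).
\]
The last two displays and the bound on $d(m(z))$ prove the proposition. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

Fix $t\in\{\tau,1-\tau\}$ and drop it from the notation. Let $R_n(q)=n^{-1}\sum_i\ell(\eps_i-q)$, and let $F,F_n$ be the true and empirical distribution functions of the errors. Then
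\[
\sup_q|R_n(q)-R(q)|\le\int|F_n-F|=O_P(n^{-1/2}),
\]
because $\int\sqrt{F(1-F)}\lesssim1$. With Lemma~\ref{l:ols}, this gives $\psi^*-\psi=O_P(n^{-1/2})$.

It remains to bound $\hat L-L^*$. Call a term \emph{negligible} if it is $O_P(r^3)+o_P(n^{-1/2})$ uniformly over $q\in\cQ$. Suppose some variables indexed by $q\in\cQ$ are conditionally centered, with conditional variances uniformly $O_P(r^2/n)$. Since $|\cQ|=o(n^{1/3})$, Chebyshev's inequality shows that their maximum absolute value is $o_P(rn^{-1/3})$. They are thus negligible, as $rn^{-1/3}\le r^3+n^{-1/2}$. Steps 1--3 concern one rotation of the folds.

\medskip\noindent\textbf{Step 1: sampling error on the evaluation fold}.
The variable $\ell(\hat\eps-q)-K_{\hat v}(\tilde\eps-q)-\ell(\eps-q)$ is bounded in absolute value by $|D|+\hat v$. Its conditional second moment is $O_P(r^2)$. Up to a negligible term, its average over $I_3$ therefore equals its conditional mean,
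\begin{equation}\label{eq:mean}
R'(q)\,\E_W[D]+\Psi_q(\Delta)-\E_W[B_{\hat v}(q-\delta(W))],
\end{equation}
where $\Psi_q(b)=\E_W[R(q+W^\top b)-R(q)-R'(q)W^\top b]$.

\medskip\noindent\textbf{Step 2: the slack is that of a Gaussian blur}.
We show that $\Psi_q(\Delta)-\E_W[B_{\hat v}(q)]$ is negligible. Condition on the design of $I_1$. The gradient of $\Psi_q$ vanishes at zero and is $M$-Lipschitz. Put $\Delta_{-i}=\Delta-A_i\eps_i$. The Efron--Stein inequality and a Taylor expansion at $\Delta_{-i}$, which is independent of $\eps_i$, give
\begin{align*}
\Var(\Psi_q(\Delta))
&\lesssim\sum_i\E[(A_i^\top\nabla\Psi_q(\Delta_{-i}))^2]+\sum_i\|A_i\|^4\\
&\lesssim\sum_i\E[(A_i^\top\nabla\Psi_q(\Delta))^2]+\sum_i\|A_i\|^4
\lesssim\frac{\E\|\Delta\|^2}{n}+\sum_i\|A_i\|^4=O_P(r^2/n).
\end{align*}
So we may replace $\Psi_q(\Delta)$ by its mean over the errors in $I_1$.

Now also fix the new $W$. Then $D=\sum_i(W^\top A_i)\eps_i$ has variance $v^2=\sigma^2W^\top S^{-1}W$. For $b>0$, the function $\E[R(\cdot+bG)]$ is within $Mb^2/2$ of $R$, and its third derivative is bounded by $M/b$. Replacing the $\eps_i$ one at a time by $N(0,\sigma^2)$ variables yields
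\[
|\E[R(q+D)]-\E[R(q+vG)]|\lesssim b^2+b^{-1}\sum_i|W^\top A_i|^3 .
\]
By \eqref{eq:l4} and Lemma~\ref{l:ols}, the $\E_W$-average of the sum is $O_P(r^3n^{-1/2})$. The choice $b=rn^{-1/6}$ gives an error $O_P(r^2n^{-1/3})$, and $r^2n^{-1/3}\le r^3+n^{-1}$. Thus $\Psi_q(\Delta)-\E_W[B_v(q)]$ is negligible. By Lemma~\ref{l:kernel}, replacing $v$ by $\hat v$ costs $O_P(r^2n^{-1/2})$, which is also negligible.

\medskip\noindent\textbf{Step 3: the correction estimates the slack}.
Let
\[
\mathcal E=\sup_q\E_W|B_{\hat v}(q-\delta(W))-B_{\hat v}(q)| ,
\]
and recall that $B_v(q)=\int K_v(y)f(y+q)\,\d y$. For the plain estimator, $\delta=-D$. The H\"older condition and Lemmas~\ref{l:kernel} and~\ref{l:ols} give
\[
\mathcal E\lesssim\E_W[\hat v^2|D|^s]=O_P(r^{2+s}).
\]

For the refitted estimator, replacing $f$ by $f_h$ changes $B_v$ by at most $Mh^2/2$, since $|B_v''|\le M$. Also $\|f_h(\cdot-x)-f_h\|_{L^2}\le2\sqrt M\,d(x)$. Two applications of Cauchy--Schwarz, followed by Proposition~\ref{p:refit}, give
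\[
\mathcal E\lesssim h^2+\E_W[\hat v^{3/2}d(\delta(W))]
=O_P\big(h^2+r^{5/2}\sqrt{\log n}+r^{3/2}n^{-3/14}\big).
\]
Here $h^2=o(n^{-1/2})$ and $r^{3/2}n^{-3/14}\le r^{5/2}+n^{-15/28}$. In both cases, $\mathcal E$ has the order claimed in the theorem.

\medskip\noindent\textbf{Step 4: minimization}.
Average \eqref{eq:mean} over the three rotations. Up to errors of the claimed order, the criterion defining $\hat L$ equals $R_n(q)+R'(q)\bar D$ on $\cQ$, where $\bar D=O_P(n^{-1/2})$ does not depend on $q$.

Let $q$ minimize either $R_n+R'\bar D$ or $R_n$ over $\cQ$. Then $R(q)-L=O_P(n^{-1/2})$. Because $R'$ is $M$-Lipschitz, $R'(q)^2\le2M\{R(q)-L\}$. So the two minima differ by $O_P(n^{-3/4})$.

Finally, $R_n$ is convex with slope $F_n-t$, and it has a minimizer that is $O_P(1)$. Every interval of length $h$ has empirical mass at most $Mh+2\sup|F_n-F|$. Hence $\min_{\cQ}R_n-L^*=O_P(h^2+hn^{-1/2})=o_P(n^{-1/2})$. \qed

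\subsection{Preparation for the lower bounds}

In all constructions, $Z$ is an independent fair coin. Let $\bX$ be the $n\times p$ covariate matrix, $\beps$ the error vector, and $\Pi$ the projection onto the orthogonal complement of the columns of $\bX$.

\begin{lemma}[Reduction to residuals]\label{l:reduce}
Let $\alpha=\theta=0$. Suppose two error densities give bounds $\psi_0,\psi_1$, and give laws of $(\bX,\Pi\beps)$ at total variation distance $\xi$. For every estimator $T$, the supremum of $P(|T-\psi|\ge|\psi_1-\psi_0|/2)$ over $\beta$ and the two densities is at least $(1-\xi)/2$.
\end{lemma}

\begin{proof}
Draw $\beta\sim N(0,b^2I)$, which does not affect $\psi$. The outcome vector is $\Pi\beps+\bX(\beta+\bX^\dagger\beps)$, where $\bX^\dagger$ is the pseudoinverse. Given $(\bX,\beps)$, the law of $\beta+\bX^\dagger\beps$ is within total variation $\|\bX^\dagger\beps\|/b$ of $N(0,b^2I)$. As $b\to\infty$, the distance between the two mixture laws of the data therefore has limit superior at most $\xi$. Le Cam's two-point argument finishes the proof.
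\end{proof}

The next lemma measures how much a random projection erases. Under the standard Gaussian measure, the \emph{$m$th chaos} is the span of the Hermite polynomials of total degree $m$. Conditioning on a projection maps each chaos into itself.

\begin{lemma}[Contraction]\label{l:chaos}
Let $\beps\sim N(0,I_n)$, and let $\Pi$ project onto an independent, uniformly random subspace of codimension $p<n$. For $A$ in the $m$th chaos, $m\ge1$,
\[
\E\big[\E[A(\beps)\mid\Pi,\Pi\beps]^2\big]\le\exp\Big(-\frac{pm}{3(m+n)}\Big)\,\E[A(\beps)^2].
\]
\end{lemma}

\begin{proof}
We remove one dimension at a time. Work in $\R^k$, $k\le n$, with Gaussian $L^2$ norms and $\|A\|=1$.

First we bound the Laplacian $\mathcal D=\sum_i\partial_i^2$. The adjoint $\partial_i^*=x_i-\partial_i$ satisfies $\partial_i\partial_j^*-\partial_j^*\partial_i=\mathbb I\{i=j\}$. This gives the classical relation
\[
\mathcal D\mathcal D^*-\mathcal D^*\mathcal D=4\sum_i\partial_i^*\partial_i+2k .
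\]
On the $m$th chaos, $\sum_i\partial_i^*\partial_i$ is multiplication by $m$. Let $c_m$ be the squared norm of $\mathcal D$ on that chaos, which equals the squared norm of $\mathcal D^*$ on the $(m-2)$th. Then $c_0=c_1=0$ and $c_m\le c_{m-2}+4(m-2)+2k$. By induction, $c_m\le m(m+k)$.

Now draw a uniform unit vector $\nu$. Write $A=\sum_jA_j$, where $A_j$ has Hermite degree $j$ in the coordinate $\nu^\top x$. The conditional expectation of $A$ given the projection onto $\nu^\perp$ is $A_0$. Define a random integer $N$ by $\P(N=j\mid\nu)=\|A_j\|^2$. Then
\begin{align*}
\E[N]&=\E\|\partial_\nu A\|^2=\frac mk,\\
\E[N(N-1)]&=\E\|\partial_\nu^2A\|^2=\frac{2m(m-1)+\|\mathcal DA\|^2}{k(k+2)}\le\frac{3m^2+mk}{k^2}.
\end{align*}
The second line uses $\E[(\nu^\top H\nu)^2]=\{2\|H\|_F^2+(\operatorname{tr}H)^2\}/\{k(k+2)\}$ for symmetric $H$. By Cauchy--Schwarz,
\[
1-\E\|A_0\|^2=\P(N\ge1)\ge\frac{(\E[N])^2}{\E[N^2]}\ge\frac{m}{3(m+k)}\ge\frac m{3(m+n)} .
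\]
The function $A_0$ lies in the $m$th chaos on $\nu^\perp$. Iterating $p$ times proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:lower} and~\ref{t:degree}}

The $n^{-1/2}$ term in Theorem~\ref{t:lower} follows by varying $\theta$ with Gaussian errors. It dominates when $p<\sqrt n$, so assume $p\ge\sqrt n$. Let $X\sim N(0,I)$, $\alpha=\theta=0$, and $q=\Phi^{-1}(\tau)>0$. Take $c$ small enough that $r\le\min\{q/2,1/4\}$.

\medskip\noindent\textbf{Step 1: the two densities}.
Let $\omega=6\sqrt{\log n}/r$ and $0<a\le a_0\omega^{-s}$, where $a_0$ is a small constant. Define
\[
w(y)=\frac a{\omega^2}\,e^{-(y-q)^2/(2r^2)}\cos(\omega(y-q)),\qquad f_0=\phi,\qquad f_1=\phi+w''=\phi\,(1+\lambda).
\]
Since $\omega r\ge1$, differentiation gives $|w'|\lesssim a/\omega$, $|w'''|\lesssim a\omega$ and $|w''(y)|\lesssim ae^{-(y-q)^2/(4r^2)}$. Using $y^2/2\le(y-q)^2+q^2$ and $r\le1/4$, we get $|\lambda(y)|\lesssim ae^{-(y-q)^2/(8r^2)}$. For small $a_0$, it follows that
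\begin{equation}\label{eq:size}
|\lambda|\le1/2,\qquad \int\lambda^2\phi\lesssim a^2r .
\end{equation}
Moreover $\int w''=\int yw''=0$, and the $s$-H\"older constant of $w''$ is $O(a\omega^s)$. Both densities therefore give laws in $\cP_s$.

\medskip\noindent\textbf{Step 2: separation}.
Integrating by parts, passing from $f_0$ to $f_1$ adds $w(y)$ to $R_t(y)$ and adds $w'$ to the distribution function. As $w'(q)=0$, the $\tau$-quantile stays at $q$, and $L_\tau$ rises by exactly $a/\omega^2$. For large $n$, the $(1-\tau)$-quantile of $f_1$ is negative. On the negative axis $|w|\le a/(2\omega^2)$, so $L_{1-\tau}$ falls by at most that amount. By Proposition~\ref{p:id},
\begin{equation}\label{eq:sep}
\psi_1-\psi_0\ge\frac{\kappa a}{4\omega^2}\gtrsim\frac{ar^2}{\log n}.
\end{equation}

\medskip\noindent\textbf{Step 3: Gaussian blur erases the ripple}.
Let $\lambda_j$ be the coefficients of $\lambda$ in the orthonormal Hermite basis, so $\lambda_0=0$. Put $\varrho=e^{-r^2/6}$ and $T_\varrho\lambda(x)=\E[\lambda(\varrho x+\sqrt{1-\varrho^2}\,G)]$. By Mehler's formula and \eqref{eq:size},
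\[
\sum_j\varrho^j\lambda_j^2=\int\lambda\,(T_\varrho\lambda)\,\phi\le\int|T_\varrho\lambda|\,\phi=\|w''*\phi_v\|_{L^1}.
\]
Here $\phi_v$ is the $N(0,v^2)$ density and $v^2=\varrho^{-2}-1\ge r^2/3$. The last equality holds because $\phi\,T_\varrho\lambda$ is the difference between the densities of $\varrho(\eps+vG)$ under $f_1$ and $f_0$.

Split $\phi_v=\phi_b*\phi_b$ with $b^2=v^2/2\ge r^2/6$, and move both derivatives to one factor, for which $\|\phi_b''\|_{L^1}\lesssim r^{-2}$. The convolution of $e^{-x^2/(2r^2)+\mathrm i\omega x}$ with the other factor is a modulated Gaussian, with $L^1$ norm
\[
\sqrt{2\pi}\,r\exp\Big(-\frac{\omega^2r^2b^2}{2(r^2+b^2)}\Big)\le\sqrt{2\pi}\,r\,e^{-\omega^2r^2/14}.
\]
Since $\omega^2r^2=36\log n$, we obtain $\sum_j\varrho^j\lambda_j^2\lesssim n^{-2}$.

\medskip\noindent\textbf{Step 4: the likelihood ratio}.
Write $\prod_i\{1+\lambda(\eps_i)\}=1+\sum_{m\ge1}\mathcal L_m$, with $\mathcal L_m$ in the $m$th chaos. The likelihood ratio of $(\bX,\Pi\beps)$ is $1+\sum_m\bar{\mathcal L}_m$, where $\bar{\mathcal L}_m=\E_0[\mathcal L_m\mid\bX,\Pi\beps]$. These terms are orthogonal.

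The range of $\Pi$ is uniformly distributed, so Lemma~\ref{l:chaos} applies. Its contraction factor is at most $\varrho^m$ for $m\le n$, and at most $e^{-p/6}$ for $m>n$. Therefore
\begin{align}
\sum_{1\le m\le n}\E_0[\bar{\mathcal L}_m^2]&\le\Big(1+\sum_j\varrho^j\lambda_j^2\Big)^n-1\lesssim\frac1n,\label{eq:low}\\
\sum_{m>n}\E_0[\bar{\mathcal L}_m^2]&\le e^{-p/6}\Big(1+\int\lambda^2\phi\Big)^n\le\exp(-p/6+Cna^2r).\label{eq:high}
\end{align}

\medskip\noindent\textbf{Step 5: conclusion}.
For Theorem~\ref{t:lower}, take $a=a_0\min\{\sqrt r,\omega^{-s}\}$. Then $Cna^2r\le Ca_0^2p\le p/12$ for small $a_0$. By \eqref{eq:low} and \eqref{eq:high}, the $\chi^2$ divergence between the two laws of $(\bX,\Pi\beps)$ tends to zero. Since $a\gtrsim r^{\max\{s,1/2\}}/\sqrt{\log n}$, Lemma~\ref{l:reduce} and \eqref{eq:sep} give the theorem.

For Theorem~\ref{t:degree}, take $a=a_0\omega^{-s}$ and $\beta=0$. The separation follows from \eqref{eq:sep}. Given the covariates and treatments, $T$ is a polynomial of degree at most $n$ in $\Pi\beps$, so it is orthogonal to every chaos of higher degree. Hence
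\[
\E_1[T]-\E_0[T]=\E_0\Big[(T-\E_0[T])\sum_{1\le m\le n}\bar{\mathcal L}_m\Big].
\]
Cauchy--Schwarz and \eqref{eq:low} finish the proof. \qed

\subsection{Proof of Theorem~\ref{t:strata}}

Let $q=\Phi^{-1}(\tau)$, and let $\omega$ be the smallest multiple of $2\pi/q$ that is at least $6\sqrt{\log n}/r$. With $a=a_0\omega^{-s}$, define
\[
f_\pm(y)=c_\pm\,\phi(y)\{1\pm a\cos(\omega y)\},\qquad c_\pm=(1\pm ae^{-\omega^2/2})^{-1}.
\]
For small $a_0$, both densities satisfy Condition~\ref{c:outcome}. They are symmetric, so $L_\tau=L_{1-\tau}$.

Since $\cos(\omega q)=1$ and $\sin(\omega q)=0$, integration by parts gives
\[
\int\ell_\tau(y-q)\phi(y)\cos(\omega y)\,\d y=-\frac{\phi(q)}{\omega^2}+O(\omega^{-3}),\qquad
\int_{-\infty}^q\phi(y)\cos(\omega y)\,\d y=O(\omega^{-2}).
\]
By the second estimate, both $\tau$-quantiles are within $O(a/\omega^2)$ of $q$. Hence $L_\tau=R_\tau(q)+O(a^2/\omega^4)$ under both densities. The first estimate then gives
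\[
\psi_--\psi_+\gtrsim a/\omega^2\gtrsim r^{2+s}(\log n)^{-3/2}.
\]

By Chernoff's bound, with probability tending to one every stratum contains at most $2/r^2$ observations. Consider a nonempty stratum of size $k\le2/r^2$. Up to a factor common to both signs, the density of its centered errors is
\[
c_\pm^k\int e^{-k\mu^2/2}\,\Xi_\pm(\mu)\,\d\mu,\qquad
\Xi_\pm(\mu)=\prod_{i=1}^k\{1\pm a\cos(\omega(y_i+\mu))\},\qquad \sum_iy_i=0 .
\]
The functions $\Xi_\pm$ are nonnegative, have period $2\pi/\omega$, and are translates of each other. By Poisson summation, the $N(0,1/k)$ density wrapped around one period is uniform up to a factor $1+O(e^{-\omega^2/(2k)})=1+O(n^{-9})$. The two densities thus agree up to a factor $1+O(n^{-9})$.

Multiplying over strata, the total variation distance between the two laws of $(\bX,\Pi\beps)$ tends to zero. Lemma~\ref{l:reduce} completes the proof. \qed

\end{document}
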